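# UNIVERSALITY AND UNDECIDABILITY FOR BILEVEL OPTIMAL CONTROL PROBLEMS WITH LINEAR DYNAMICS AND AFFINE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel optimal control problems on $[0,1]$ in which the leader steers a linear time-invariant system, with controls in a polytope and finitely many affine pure state constraints, and the follower solves a polynomial quasi-variational inequality depending on the final state. We first determine the reachable sets of such leaders. Their projections are exactly the compact convex sets and, for rational data, exactly the effectively closed compact convex sets. Consequently, feasibility of continuous linear programs with constant rational coefficients is undecidable, and their optimal values can be non-computable. We then impose an inward pointing condition on the leader and regularity conditions on the follower. For rational problems of this kind, the projected sets of optimal final states are exactly the non-empty effectively closed compact sets. Moreover, no algorithm decides whether the zero process satisfies the non-degenerate Pontryagin conditions. When it does satisfy them, neither its local optimality nor its failure to be locally optimal is semi-decidable.

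**Mathematics Subject Classification.** 49K15, 90C26, 90C33, 93B03, 03D78.

**Keywords.** Bilevel optimal control, pure state constraints, Pontryagin optimality conditions, continuous linear programming, undecidability.

## 1. INTRODUCTION

In a widely studied form of bilevel optimal control, a leader steers a dynamical system, and a follower reacts to the final state by solving a finite-dimensional problem. Optimality conditions for such models are meant to narrow the feasible processes down to the optimal ones. This raises two questions. Which sets can the optimal solutions form? And can the conditions be checked, or strengthened until they recognize the local solutions?

Benita, Dempe and Mehlitz [5] derived Pontryagin conditions for leaders subject to pure state constraints. El Idrissi, Lafhim, Kalmoun and Ouakrim [9], whose paper is our starting point, treated followers governed by a non-convex quasi-variational inequality (QVI). They used the value function approach and partial calmness. They also adopted the qualification of [12], to prevent their conditions from holding at every feasible process.

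One might expect the main difficulty to lie with the follower. Bolte, Le, Pauwels and Vaiter [7] showed that finite-dimensional bilevel programs with $C^\infty$ data are as hard as general lower semicontinuous minimization. With rational polynomial data, however, such programs are semialgebraic and hence decidable [19].

If the follower is removed and the leader's data are linear, one obtains a continuous linear program, as introduced by Bellman [3]; see also [1]. For the subclass of separated programs, Pullan [15] described the form of optimal solutions and Weiss [20] gave a finite simplex-type algorithm.

Exact reachability has been studied for linear systems without state constraints. Dantam and Pouly [8] proved that, for zonotopic control sets, it is decidable on a bounded horizon, conditionally on the decidability of the reals with the exponential and the bounded sine. In discrete unbounded time, Fijalkow et al. [10] proved undecidability for control sets that are finite unions of affine subspaces. That result, like the simulations of machines in [2, 17], relies on non-convex data. In a convex problem, the average of two feasible trajectories is feasible, which seems to leave no room for branching.

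To our knowledge, neither the possible reachable sets nor decidability has been determined for linear systems with polyhedral control and state constraints on a bounded horizon. We settle both questions and draw the consequences for the bilevel problem.

Writing $x_e=x(1)$, we consider

$$
\left\{\begin{array}{ll}
\min\limits_{x,u,y}\ f(x_e,y)&\\
\text{subject to }\ \dot x(t)=Ax(t)+Bu(t)&\text{a.e. }t\in[0,1],\\
x(0)=x_b,&\\
Dx(t)\le d&\forall t\in[0,1],\\
u(t)\in\mathcal U&\text{a.e. }t\in[0,1],\\
y\in S(x_e).&
\end{array}\right.\tag{GBOCP}
$$

Here $x(t)\in\mathbb R^n$, the matrices are constant, $f$ is linear, and $\mathcal U$ is a non-empty compact convex polytope. The set $S(x_e)$ consists of all $y\in K(x_e,y):=\{z:G(x_e,y,z)\le0\}$ such that

$$\langle F(x_e,y),y-z\rangle\le0\quad\text{for all }z\in K(x_e,y),$$

where $F$ and $G$ are polynomial maps. We call $(A,B,D,d,x_b,\mathcal U)$ the *leader*. Its *reachable set* $\mathcal R$ consists of the final states of the processes $(x,u)$ that satisfy the first four constraints. Data are *rational* if all coefficients, and the vertices of $\mathcal U$, are rational.

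We obtain three results.

1. Every compact convex set is a projection of some $\mathcal R$, and rational leaders give exactly the effectively closed ones (Theorem 4.2). It suffices to take $A^2=0$. Hence no algorithm solves all continuous linear programs with constant rational coefficients, even approximately (Corollary 4.3). The state constraints used here include equalities.
2. Under an inward pointing condition and regularity of the follower, the projected sets of optimal final states of rational problems are exactly the non-empty effectively closed compact sets (Theorem 5.1).
3. Under the same hypotheses, it is undecidable whether the zero process satisfies the Pontryagin conditions, and its local optimality is $\Sigma^0_2$-hard (Theorem 5.4 and Corollary 5.5).

Several ingredients have precedents. Piecewise linear recursions simulate machines [17]. Strong discounting can make prescribed dynamics optimal in a convex program [6], and dynamic linear programs can have chaotic solutions [14]. Infinitely many computation steps fit into a bounded time in [2]. Chattering arises from state constraints in [16] and from a triangular control set in [11]. We add two devices that force these behaviours by linear inequalities alone: a primal-dual recursion (Lemma 3.3) and a clock made of quadratic splines (Lemma 4.1).

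Section 2 collects the tools and the optimality conditions. Section 3 encodes a convex set in a recursion of linear inequalities. Section 4 executes that recursion in unit time and characterizes the reachable sets. Section 5 treats the bilevel problem and ends with an example, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1. Basic tools

We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for a vector of ones, and $\Pi_k$ for the projection onto the first $k$ coordinates. Inequalities, absolute values and positive parts $(\cdot)_+$ of vectors are componentwise.

A property is *semi-decidable* if some algorithm halts exactly on the inputs that have it. A set $E\subset\mathbb R^k$ is *effectively closed* if some program lists open rational boxes whose union is $\mathbb R^k\setminus E$. Such a program is an *index* of $E$. A real number is *lower semicomputable* if the rationals below it can be listed by a program.

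We use three classical facts.

- The first-order theory of the real field admits effective quantifier elimination [19].
- The halting problem is undecidable. Finiteness of a recursively enumerable set, given by a program, is $\Sigma^0_2$-complete, so neither this property nor its negation is semi-decidable [18].
- Counter machines compute all partial recursive functions [13]. Such a machine has finitely many counters with values in $\{0,1,\dots\}$ and finitely many instructions. An *increment* adds one to a counter and jumps to a specified instruction. A *test* jumps to one instruction if a counter is zero, and otherwise decrements that counter and jumps to another.

**Lemma 2.1.** *Let $E\subset[-M,M]^k$ be effectively closed, where $M$ is a positive integer.*

(i) *For closed sets $X$ that are semialgebraic over $\mathbb Q$, the property $X\cap E=\emptyset$ is semi-decidable.*

(ii) *If $\Phi$ is a rational polynomial map, then $\Phi(E)$ and $\operatorname{conv}\Phi(E)$ are effectively closed.*

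*The corresponding programs can be computed from $M$, $\Phi$ and an index of $E$.*

*Proof.* By compactness, $X$ misses $E$ if and only if finitely many of the listed boxes cover $X\cap[-M,M]^k$. Each finite covering claim is decidable, which proves (i).

Applying (i) to preimages of closed rational boxes gives an index of $\Phi(E)$. By (i), we can also list the affine functions $\ell$ with integer coefficients that are positive on $\Phi(E)$. By strict separation, the half-spaces $\{\ell<0\}$ exhaust the complement of $\operatorname{conv}\Phi(E)$. □

### 2.2. The maximum principle for linear leaders with pure state constraints

As in [9], a feasible process $(\bar x,\bar u,\bar y)$ is a *$\mathcal W$-local optimal solution* if it is optimal among the feasible processes with $(x,y)$ near $(\bar x,\bar y)$, where $x$ is measured in the $W^{1,1}$ norm. Let $V(x,y)$ and $\Lambda(x,y)$ be the optimal value and the solution set of $\min\{\langle F(x,y),z\rangle:z\in K(x,y)\}$.

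**Definition 2.2.** Problem (GBOCP) is *regular* if the following hypotheses hold.

$(\mathcal H_1)$ We have $Dx_b\le d$. There is $\hat u\in\mathcal U$ such that $D(Ax+B\hat u)<0$ at every point $x$ of every trajectory issued from $x_b$ on $[0,1]$, whether or not that trajectory satisfies the state constraints.

$(\mathcal H_2)$ The maps $S$ and $\Lambda$ are single-valued and continuous. The Mangasarian–Fromovitz qualification holds at every point of $K(x,y)$. For $y\in K(x,y)$, the distance from $y$ to $S(x)$ is at most a fixed multiple of $\langle F(x,y),y\rangle-V(x,y)$.

We use the conditions of [9, Theorem 5.2], with one measure for each state constraint. Given $p\in W^{1,1}$ and a vector $\mu=(\mu_i)$ of finite nonnegative Borel measures on $[0,1]$, put

$$R(t)=p(t)+D^\top\mu([0,t[)\quad(t<1),\qquad R(1)=p(1)+D^\top\mu([0,1]).$$

A feasible process $(\bar x,\bar u,\bar y)$ is an *extremal* if there are such $p,\mu$, vectors $\xi,\eta\ge0$, and scalars $\tau\ge0$, $\beta>0$ for which

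$$\|R\|_{L^\infty}+\sum_i\mu_i(]0,1])+\tau>0,\tag{1}$$

$$-\dot p=A^\top R\ \text{ and }\ \langle R,B\bar u\rangle=\max_{u\in\mathcal U}\langle R,Bu\rangle\ \text{ a.e.},\qquad \operatorname{supp}\mu_i\subset\{t:(D\bar x(t))_i=d_i\},\tag{2}$$

$$-R(1)=\tau\nabla_xf+\nabla_xG^\top(\xi-\tau\beta\eta),\tag{3}$$

$$
\begin{gathered}
F+\nabla_zG^\top\eta=0,\qquad \langle\xi,G\rangle=\langle\eta,G\rangle=0,\\
\tau\nabla_yf+\tau\beta F+\nabla_yG^\top(\xi-\tau\beta\eta)+\nabla_zG^\top\xi=0.
\end{gathered}\tag{4}
$$

The data are evaluated at $(\bar x_e,\bar y)$ or $(\bar x_e,\bar y,\bar y)$. Mass at $t=0$ is not counted in (1), since otherwise every feasible process starting on the boundary would be an extremal. The last term of (4) comes from differentiating $G(x,y,y)$ and is not displayed in [9]. Our results hold with or without it.

We need only one family of followers. For a polynomial $\Delta$ on $\mathbb R^n$ and scalar $y,z$, set

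$$F\equiv1,\qquad G(x,y,z)=q\big(y+z-2\Delta(x)\big),\qquad q(s)=s(s-1)(s-2)(s-3).\tag{5}$$

**Lemma 2.3.** *The follower (5) satisfies $(\mathcal H_2)$, and $S(x)=\{\Delta(x)\}$. If $\nabla_yf=1$ and $\nabla\Delta(\bar x_e)=0$, then (4) is solvable for all $\tau\ge0$ and $\beta>0$, and (3) reads $-R(1)=\tau\nabla_xf$.*

*Proof.* We have $K(x,y)=2\Delta(x)-y+([0,1]\cup[2,3])$. Hence $V=2\Delta-y$, $\Lambda=\{V\}$ and $S=\{\Delta\}$. If $y\in K(x,y)$, then $y-V=2(y-\Delta)\ge0$. The roots of $q$ are simple, so $(\mathcal H_2)$ holds.

At a solution, $G=0$, $\nabla_yG=\nabla_zG=-6$ and $\nabla_xG=12\nabla\Delta$. Take $\eta=1/6$ and $\xi=\tau(1+2\beta)/12$. If the last term of (4) is omitted, double $\xi$. □

When $\nabla_yf=1$, the inequality $y\ge\Delta(x)$ for $y\in K(x,y)$ shows that a local solution remains one after the constraint $y-V\le0$ is dropped. Thus the partial calmness assumed in [9] also holds.

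## 3. LINEAR REFORMULATION OF COMPUTATIONS

Throughout this section, $C\subset[-M,M]^k$ is compact and convex, possibly empty, and $M$ is a positive integer. By the *effective case* we mean that $C$ is effectively closed and that $M$ and an index of $C$ are given. Put

$$\zeta(a)=\tfrac1M(a,1,-a,-1)\in\mathbb R^{2k+2}.$$

A *code* of $C$ is a sequence $(\omega_j)_{j\ge0}$, each term of which is zero or a standard basis vector of $\mathbb R^{2k+2}$, such that

$$C=\Big\{a\in[-M,M]^k:\ \sum_{i<j}\langle\omega_i,\zeta(a)\rangle\ge0\ \text{ for all }j\Big\}.\tag{6}$$

Inserting zeros into a code gives another code.

**Lemma 3.1.** *The set $C$ has a code. In the effective case, a code can be computed.*

*Proof.* List the affine functions $\ell(a)=\ell_0+\sum_{i=1}^k\ell_ia_i$ with integer coefficients that are positive on $C$. The inequalities $\ell\ge0$ define $C$. In the effective case, Lemma 2.1 provides the list.

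For each $\ell$, start from the zero function and perform the following steps. Add $1$ exactly $|\ell_0|+M\sum_{i\ge1}|\ell_i|$ times. For each $i\ge1$, add $\operatorname{sign}(\ell_i)a_i$ exactly $|\ell_i|$ times. Subtract $1$ until the function equals $\ell$. Finally, undo all these steps in reverse order.

Every intermediate function is either nonnegative on $[-M,M]^k$ or at least $\ell$. Every step adds $M$ times one coordinate of $\zeta(a)$. The corresponding basis vectors, concatenated over the list, form a code. □

**Lemma 3.2.** *There are integer matrices $W\in\mathbb Z^{N\times N}$ and $O$, with $N$ depending only on $k$, and a vector $\bar r_0\ge0$, such that the recursion*

$$\bar r_{j+1}=(W\bar r_j)_+,\qquad\omega_j=O\bar r_j\tag{7}$$

*generates a code of $C$. In the effective case, $\bar r_0$ can be taken integral, and $W,O,\bar r_0$ can be computed.*

*Proof.* Given any code, set $\theta_j=2\sum_{i\ge0}3^{-i-1}\omega_{j+i}$. Each coordinate of $3\theta_j$ lies in $[0,1]$ or in $[2,3]$, according as that coordinate of $\omega_j$ is $0$ or $1$. Therefore

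$$\omega_j=(3\theta_j-\mathbf 1)_+-(3\theta_j-2\cdot\mathbf 1)_+,\qquad\theta_{j+1}=3\theta_j-2\omega_j .$$

Thus $\bar r_j=(1,\theta_j,(3\theta_j-\mathbf 1)_+,(3\theta_j-2\cdot\mathbf 1)_+)$ satisfies a recursion of the form (7).

In the effective case, we use a counter machine whose instructions are labelled by zero or by basis vectors. An instruction emits its label when executed. By Lemma 3.1 and universality, there is one such machine, depending only on $k$, with the following behaviour. Started with $M$ and an index of $C$ in its counters, it runs forever and emits a code of $C$, with zeros during the intermediate calculations.

Let $s$ be the indicator vector of the current instruction, $\nu$ the vector of counters, and $\nu(i)$ the value of the counter used by instruction $i$. For each test $i$, put $o_i=(s_i-\nu(i))_+$. Then $o_i$ and $s_i-o_i$ are the indicators of its zero branch and its decrement branch being taken. The next value of $(s,\nu)$ is therefore an integer linear function of $\bar r=(s,\nu,o)$. It is nonnegative, so it equals its positive part. The next value of $o$ is the positive part of another integer linear function of $\bar r$, and the emitted label is linear in $s$. This gives (7).

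Padding with zero coordinates makes $N$ the same in both cases. □

The next lemma removes the nonlinearity from (7). It combines a linear program with its dual and uses a scalar budget $c_j$ to force a zero duality gap.

**Lemma 3.3.** *Let $Q$ be an $N\times N$ matrix whose absolute row sums and column sums are at most $1/4$, and fix $r_0\ge0$. Consider the following linear conditions on sequences $r_j,b_j\in\mathbb R^N$ and $c_j\in\mathbb R$:*

$$
\begin{gathered}
c_0=\langle b_0,Qr_0\rangle,\qquad c_{j+1}=c_j-\langle\mathbf 1,r_{j+1}\rangle\ge0,\\
r_{j+1}\ge0,\qquad r_{j+1}\ge Qr_j,\qquad 0\le b_j\le2\cdot\mathbf 1,\qquad b_j\le\mathbf 1+Q^\top b_{j+1}.
\end{gathered}\tag{8}
$$

*Every solution satisfies $r_{j+1}=(Qr_j)_+$ for all $j\ge0$. There is a solution with $\|r_j\|\le4^{-j}\|r_0\|$ and $0\le c_j\le N4^{-j}\|r_0\|$.*

*Proof.* For a solution, set $\gamma_j=c_j-\langle b_j,Qr_j\rangle$. Then $\gamma_0=0$ and

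$$\gamma_j-\gamma_{j+1}=\langle\mathbf 1+Q^\top b_{j+1}-b_j,\ r_{j+1}\rangle+\langle b_j,\ r_{j+1}-Qr_j\rangle.\tag{9}$$

All four vectors on the right are nonnegative, so $\gamma_j$ is nonincreasing. Since $\sum_{j\ge1}\langle\mathbf 1,r_j\rangle\le c_0$, we have $r_j\to0$. As $b_j$ is bounded, it follows that $\lim\gamma_j\ge0$. Hence $\gamma_j=0$ for all $j$, and both products in (9) vanish.

The left factors of these products add up to $\mathbf 1+Q^\top b_{j+1}\ge\frac12\mathbf 1$. So in each coordinate, one of $r_{j+1}$ and $r_{j+1}-Qr_j$ vanishes. This means that $r_{j+1}=(Qr_j)_+$.

For existence, define $r_j$ by this recursion. Let $\Theta_j$ be the diagonal matrix with entry $1$ where $Qr_j$ is positive and $0$ elsewhere. The map

$$(b_j)_j\mapsto\big(\Theta_j(\mathbf 1+Q^\top b_{j+1})\big)_j$$

is a contraction of the set of sequences in $[0,2]^N$, equipped with the supremum norm. Its fixed point satisfies the inequalities for $b_j$ in (8) and makes both products in (9) vanish. Put $c_j=\langle b_j,Qr_j\rangle=\langle b_j,r_{j+1}\rangle\ge0$. Expanding the two vanishing products gives $c_{j+1}=c_j-\langle\mathbf 1,r_{j+1}\rangle$. The bounds follow from $\|r_{j+1}\|\le\|r_j\|/4$. □

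A *loop* is a pair of polytopes $P_0\subset\mathbb R^{N'}$ and $P\subset\mathbb R^{N'}\times\mathbb R^{N'}$. A *run* is an infinite sequence $(\sigma_j)_{j\ge0}$ with $\sigma_0\in P_0$ and $(\sigma_j,\sigma_{j+1})\in P$ for all $j$.

**Proposition 3.4.** *There are a loop, with $N'$ depending only on $k$, and a positive integer $\Gamma$ such that:*

(a) *along every run, $\Pi_k\sigma_j$ is constant and belongs to $C$;*

(b) *every point of $C$ is obtained from a run with $\|\sigma_j\|\le\Gamma$ and $\|\sigma_{j+1}-\sigma_j\|\le\Gamma2^{-j}$ for all $j$.*

*In the effective case, the loop is rational, and the loop and $\Gamma$ can be computed.*

*Proof.* Take $W,O,\bar r_0$ from Lemma 3.2. Choose a rational $\kappa\in\,]0,1/4]$ such that Lemma 3.3 applies to $Q=\kappa W$, and an integer $\Gamma\ge M+4+2N\|\bar r_0\|$.

The variables are $\sigma=(a,\varepsilon,g,s,h,r,b,c)$, where $a\in\mathbb R^k$, $g,s\in\mathbb R^{2k+2}$, $r,b\in\mathbb R^N$, and $\varepsilon,h,c$ are scalars. Define $P_0$ by $\|\sigma\|\le\Gamma$ and

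$$\|a\|\le M,\quad\varepsilon=1,\quad g=\zeta(a),\quad h=0,\quad r=\bar r_0,\quad c=\langle b,Q\bar r_0\rangle.$$

Define $P$ by $\|\sigma\|,\|\sigma'\|\le\Gamma$ and

$$a'=a,\qquad\varepsilon'=\kappa\varepsilon,\qquad g'=\kappa g,$$

$$r'\ge0,\quad r'\ge Qr,\quad0\le b\le2\varepsilon\mathbf 1,\quad b\le\varepsilon\mathbf 1+W^\top b',\quad c'=c-\langle\mathbf 1,r'\rangle\ge0,\tag{10}$$

$$|s|\le Or,\qquad|s-g|\le\varepsilon\mathbf 1-Or,\qquad h'=\kappa\big(h+\langle\mathbf 1,s\rangle\big)\ge0.\tag{11}$$

Along a run, $\varepsilon_j=\kappa^j$ and $g_j=\kappa^j\zeta(a)$. By (10), the sequences $r_j$, $\kappa^{-j}b_j$, $c_j$ solve (8). Hence $r_j=\kappa^j\bar r_j$ and $Or_j=\kappa^j\omega_j$. Now (11) forces $s_j$ to be the componentwise product of $\omega_j$ and $g_j$. Therefore

$$0\le h_j=\kappa^j\sum_{i<j}\langle\omega_i,\zeta(a)\rangle,$$

and $a\in C$ by (6).

Conversely, let $a\in C$. Take the solution of (8) given by Lemma 3.3, multiply its $b_j$ by $\kappa^j$, and define the other variables by the formulas above. Since $\|\zeta(a)\|\le1$, conditions (11) hold and $h_j\le j4^{-j}\le2^{-j}$. Every coordinate other than those of $a$ is bounded in absolute value by $(2+N\|\bar r_0\|)2^{-j}$. This proves (b). □

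**Remark 3.5.** In particular, the existence of a run of a rational loop over the reals is undecidable: let $C=\emptyset$ if a given machine halts, and $C=\{0\}$ otherwise. For related undecidability results on extensions of linear loops over the integers, see [4].

## 4. REACHABLE SETS

To execute a run in unit time, we need a clock that accelerates. For $j\ge-2$, put $t_j=1-2^{-j}$ and $I_j=[t_j,t_{j+1}]$. Indices $l\in\{0,1,2\}$ are read modulo $3$. Let

$$\alpha^0=(1,8,-6),\qquad\alpha^1=(-6,1,8),\qquad\alpha^2=(8,-6,1).$$

**Lemma 4.1.** *There is exactly one $\psi=(\psi_0,\psi_1,\psi_2)\in W^{2,\infty}([0,1],\mathbb R^3)$ such that*

$$\psi\ge0,\qquad\ddot\psi\in\operatorname{conv}\{\alpha^0,\alpha^1,\alpha^2\}\ \text{a.e.},\qquad\psi(0)=(0,1,\tfrac12),\qquad\dot\psi(0)=(0,-4,1).$$

*It satisfies $\ddot\psi=\alpha^l$ a.e. on $I_j$ whenever $j\ge0$ and $j\equiv l$.*

*Proof.* For $j\ge-2$, consider the $C^1$ function on $[t_j,t_{j+3}]$ with zero value and slope at $t_j$, and with second derivative $1,-6,8$ on $I_j,I_{j+1},I_{j+2}$. These intervals have lengths $4\delta,2\delta,\delta$, where $\delta=2^{-j-3}$. The pairs (value, slope) at their right endpoints are

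$$(8\delta^2,4\delta),\qquad(4\delta^2,-8\delta),\qquad(0,0).$$

The outer pieces are positive multiples of squares, and the middle piece is concave with positive end values. So the function is nonnegative; it is a multiple of a quadratic B-spline.

Let $\bar\psi_l$ be the concatenation of these functions over $j\equiv l$, restricted to $[0,1[$ and extended by $0$ at $t=1$. Then $\bar\psi$ has all the stated properties.

Let $\psi$ be another solution, and suppose that $(\psi,\dot\psi)$ and $(\bar\psi,\dot{\bar\psi})$ agree at $t_j$. Take $l\equiv j$. The component $\bar\psi_{l+1}$ has second derivative $8$ on $I_j$ and vanishes at $t_{j+1}$. Hence

$$0\le\psi_{l+1}(t_{j+1})=-\int_{I_j}(t_{j+1}-t)\big(8-\ddot\psi_{l+1}(t)\big)\,dt .$$

On the triangle, coordinate $l+1$ is at most $8$, with equality only at $\alpha^l$. So $\ddot\psi=\alpha^l$ a.e. on $I_j$. Induction on $j\ge0$ completes the proof. □

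**Theorem 4.2.** *For every $k$, there are rational $A,B,D,d,x_b$, with $A^2=0$, that have the following properties.*

(i) *Every compact convex set $C\subset\mathbb R^k$ equals $\Pi_k\mathcal R$ for a suitable polytope $\mathcal U$.*

(ii) *If $C$ is also effectively closed, then $\mathcal U$ can be chosen rational. It can be computed from an index of $C$ and an integer bound on $C$.*

*Conversely, for every leader, $\Pi_k\mathcal R$ is compact and convex. It is effectively closed if the leader is rational.*

*Proof.* **Step 1: The system.** Take the loop and the constant $\Gamma$ from Proposition 3.4. Append two flag coordinates, identifying $\sigma\in\mathbb R^{N'}$ with $(\sigma,0,0)$. Put

$$\sigma_{-3}=(0,0,0),\qquad\sigma_{-2}=(0,1,0),\qquad\sigma_{-1}=(0,0,1),$$

$$\hat P=\operatorname{conv}\Big(\{(\sigma_{-2},\sigma_{-1})\}\cup\big(\{\sigma_{-1}\}\times P_0\big)\cup P\Big).$$

For $(\sigma,\sigma')\in\hat P$, the flags of $\sigma$ are the weights of the first two pieces. Thus $\sigma=\sigma_{-1}$ implies $\sigma'\in P_0$. If both flags of $\sigma$ vanish, then $(\sigma,\sigma')\in P$.

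The state is $x=(Y,e,\psi,\dot\psi)$. Here $Y=(Y_0,Y_1,Y_2)$ consists of three registers in $\mathbb R^{N'+2}$, and $e$ has the dimension of $Y$. The control is $u=(\alpha,v,w)$. The dynamics and the state constraints are

$$\dot Y=v,\qquad\dot e=Y-w,\qquad\ddot\psi=\alpha,\qquad\qquad e=0,\qquad\psi\ge0.\tag{12}$$

We start from $Y(0)=(\sigma_{-3},\sigma_{-2},\sigma_{-1})$, $e(0)=0$, and the initial values in Lemma 4.1. These data depend only on $k$, and $A^2=0$.

Let $\mathcal U=\operatorname{conv}(\mathcal U_0\cup\mathcal U_1\cup\mathcal U_2)$, where the polytope $\mathcal U_l$ is defined by

$$\alpha=\alpha^l,\quad\|v_l\|\le28\Gamma,\quad v_{l+1}=v_{l+2}=0,\quad\|w\|\le\Gamma,\quad(w_{l+1},w_{l+2})\in\hat P.$$

In the effective case, $\mathcal U$ is rational and can be computed.

**Step 2: $\Pi_k\mathcal R\subset C$.** Consider a feasible process, and let $j\ge0$ and $l\equiv j$. By Lemma 4.1, $\alpha=\alpha^l$ a.e. on $I_j$. Since $\alpha^l$ is a vertex of the triangle, $u\in\mathcal U_l$ a.e. on $I_j$. In particular, only $Y_l$ moves there.

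Put $\sigma_j=Y_l(t_{j+1})$. On $I_j$, the other two registers satisfy

$$(Y_{l+1},Y_{l+2})=(\sigma_{j-2},\sigma_{j-1}).$$

The constraint $e=0$ gives $w=Y$ a.e. Hence $(\sigma_{j-2},\sigma_{j-1})\in\hat P$ for all $j\ge0$, and $(\sigma_j)_{j\ge0}$ is a run. Since $Y_0(1)=\lim_i\sigma_{3i}$, Proposition 3.4(a) gives $\Pi_kx_e\in C$.

**Step 3: $C\subset\Pi_k\mathcal R$.** For $a\in C$, take the run of Proposition 3.4(b) and the clock of Lemma 4.1. On $I_j$, with $l\equiv j$, move $Y_l$ at constant velocity from $\sigma_{j-3}$ to $\sigma_j$. Keep the other registers fixed, and set $w=Y$.

The displacement is at most $14\Gamma2^{-j}$, also for $j=0,1,2$, and $I_j$ has length $2^{-j-1}$. So the speed is at most $28\Gamma$, and the control belongs to $\mathcal U_l$. The process extends continuously to $t=1$, is feasible, and has $\Pi_kx_e=a$. This proves (i) and (ii).

**Step 4: The converse.** The trajectories of a linear system with a compact convex control set form a compact convex subset of $\mathcal C([0,1],\mathbb R^n)$. Hence $\Pi_k\mathcal R$ is compact and convex.

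Let the leader be rational. For each integer $j\ge1$, consider the finitely many controls that are constant on $j$ equal subintervals and take values in a finite rational $1/j$-net of $\mathcal U$. Averaging an arbitrary control on these subintervals shows that its trajectory lies uniformly within $L/j$ of one of the resulting trajectories, for a computable constant $L$.

A closed rational box misses $\Pi_k\mathcal R$ if and only if, for some $j$, each of these finitely many trajectories has one of two properties:

- it violates a state constraint by more than $\|D\|L/j$;
- its projected final state is at distance more than $L/j$ from the box.

Sufficiency follows from the approximation just described. For necessity, suppose that for every $j$ some trajectory has neither property. A uniform limit point of these trajectories is feasible, and its projected final state lies in the box.

Both properties are strict inequalities between computable numbers, so they are semi-decidable. Therefore $\Pi_k\mathcal R$ is effectively closed. □

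**Corollary 4.3.** *Consider the single-level problem of minimizing a rational linear function over the reachable set of a rational leader.*

(i) *Feasibility is undecidable.*

(ii) *The optimal values of feasible instances are exactly the lower semicomputable reals. Some are therefore non-computable.*

(iii) *No algorithm finds the optimal value of every feasible instance with error less than $1/2$.*

*These assertions hold even if $A,B,D,d,x_b$ and the objective are suitably fixed and only $\mathcal U$ varies.*

*Proof.* Use Theorem 4.2 with $k=1$, and minimize the first coordinate. Given a machine, take $C=\{0\}$ for (i) and $C=[0,1]$ for (iii) if it never halts. If it halts, take $C=\emptyset$ and $C=\{1\}$, respectively. Indices of these sets can be computed from the machine. This proves (i) and (iii).

Every optimal value is lower semicomputable, by the converse part of Theorem 4.2 and Lemma 2.1(i). If $\theta$ is lower semicomputable and $M>|\theta|$ is an integer, then $[\theta,M]$ is effectively closed, so $\theta$ is an optimal value. A non-computable example is $\sum_{j\in H}4^{-j}$, where $H$ is the halting set. □

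The negative assertions carry over to continuous linear programs in the classical form

$$\max\int_0^1\langle c,v(t)\rangle\,dt\quad\text{subject to}\quad B_1v(t)\le b+\int_0^tB_2v(t')\,dt',\quad v(t)\ge0,$$

with constant rational data of unrestricted sign. Indeed, write $x$ and $u$ as differences of nonnegative functions, and write the integrated state equation as two inequalities. In (12), the first coordinate starts at zero, so its final value is the integral of a control.

The two features used above, state constraints and $A\ne0$, are both needed.

**Proposition 4.4.** *Let the data of (GBOCP) be rational. Suppose that $A=0$, or that $A$ is nilpotent and there are no state constraints. Then a semialgebraic description of $\mathcal R$ can be computed. Consequently, feasibility and comparison of the optimal value with a rational number are decidable.*

*Proof.* If $A=0$, straight trajectories suffice. Thus $\mathcal R=(x_b+B\mathcal U)\cap\{Dx\le d\}$ when $Dx_b\le d$, and $\mathcal R=\emptyset$ otherwise.

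In the second case, let $u^1,\dots,u^m$ be the vertices of $\mathcal U$. For each vector $c$, the functions $t\mapsto\langle c,e^{A(1-t)}Bu^i\rangle$ are polynomials of degree less than $n$. So $\langle c,x_e\rangle$ is maximized by a vertex-valued control with at most $nm^2$ switchings. The final states of all such controls form an explicit compact semialgebraic set with the same support function as $\mathcal R$. Hence $\mathcal R$ is its convex hull. Carathéodory's theorem and quantifier elimination finish the proof. □

## 5. OPTIMAL SOLUTIONS AND OPTIMALITY CONDITIONS

The state constraints in (12) have empty interior. We now show what remains true under the hypotheses of Definition 2.2. The *optimal set* of (GBOCP) in $\mathbb R^k$ is the set of points $\Pi_kx_e$ obtained from its global optimal solutions.

**Theorem 5.1.** *A set $E\subset\mathbb R^k$ is the optimal set of a regular problem (GBOCP) if and only if it is non-empty and compact. It is the optimal set of a regular problem with rational data if and only if it is, in addition, effectively closed.*

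*Proof.* **Step 1: Sufficiency.** Let

$$C=\operatorname{conv}\Big\{\Big(a,\sum_{i=1}^ka_i^2\Big):a\in E\Big\}.$$

Take a leader with $\Pi_{k+1}\mathcal R=C$. By Lemma 2.1 and Theorem 4.2, it can be chosen rational if $E$ is effectively closed. Add a state $\rho$ with $\rho(0)=0$ and $\dot\rho=u_0\in[0,L]$. Replace the state constraints by $Dx-\rho\mathbf 1\le d$. For a large integer $L$, hypothesis $(\mathcal H_1)$ holds with $u_0=L$.

Use the follower (5), with

$$\Delta(x)=\Big(x_{k+1}-\sum_{i=1}^kx_i^2\Big)^2,\qquad f=\rho(1)+y.$$

The cost of a feasible process is $\rho(1)+\Delta(x_e)\ge0$. It vanishes exactly when $\rho\equiv0$ and $\Pi_{k+1}x_e$ lies on the paraboloid. When $\rho\equiv0$, the original state constraints apply, so the possible values of $\Pi_{k+1}x_e$ fill $C$. By strict convexity, the only points of $C$ on the paraboloid are those above $E$. Hence the optimal value is zero and the optimal set is $E$.

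**Step 2: Necessity.** In a regular problem, the trajectory $\hat x$ of the constant control $\hat u$ is feasible. The reduced cost $\varphi(x)=f(x,S(x))$ is continuous, and $\mathcal R$ is compact. So the optimal set is non-empty and compact.

Suppose that the data are rational, and let $\varphi^*$ be the optimal value. We may take $\hat u$ rational, since its defining condition is open. For rational $\theta$, we claim that $\varphi^*<\theta$ if and only if there are a rational $\delta\in\,]0,1[$ and an admissible step control with rational values and breakpoints such that

$$u=\hat u\ \text{ on }[0,\delta],\qquad Dx<d\ \text{ on }[\delta,1],\qquad\varphi(x_e)<\theta.\tag{13}$$

Such a control is feasible, which proves one implication. For the other, let $(\bar x,\bar u)$ be optimal. Use $\hat u$ up to time $\delta$ and $\bar u(t-\delta)$ afterwards. For $t\ge\delta$, the resulting state is

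$$\bar x(t-\delta)+\hat x(t)-\hat x(t-\delta).$$

It satisfies the constraints strictly by $(\mathcal H_1)$, and its final value tends to $\bar x_e$ as $\delta\to0$. Approximating the control in $L^1([\delta,1])$ gives (13).

The sets $\{\varphi<\theta\}$ and $\{\varphi>\theta\}$ are open, and by quantifier elimination the rational boxes that they contain can be listed. So (13) is semi-decidable, and the rationals $\theta>\varphi^*$ can be listed. The set of optimal final states is

$$\mathcal R\setminus\bigcup_{\theta\in\mathbb Q,\ \theta>\varphi^*}\{\varphi>\theta\}.$$

It is effectively closed by Theorem 4.2, and so is its projection, by Lemma 2.1. □

**Remark 5.2.** The same optimal sets occur with a single smooth state constraint, as in [9]. In (12), replace $\psi\ge0$ by new states with $\dot e'=\psi-w'$ and $e'(0)=0$, where $w'\in[0,2]^3$ is a control. The upper bound is harmless, because the clock satisfies $\psi_0+\psi_1+\psi_2=\frac32(1-t)^2$. In Step 1, impose only the convex quadratic constraint

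$$\langle e,e\rangle+\langle e',e'\rangle-\rho\le0.$$

Its gradient never vanishes. Every global optimal solution has $u_0=0$, and raising $u_0$ to $L$ verifies the integral-type condition $(\mathcal A_4)$ of [9].

We turn to the optimality conditions. The idea is to dualize, so that the computation is carried out by the multipliers while the process under examination is identically zero.

Let $C\subset[0,1]^2$ be convex and effectively closed, and take the rational leader of Theorem 4.2. If an integer $L_0$ bounds the speed of its trajectories, then $\Pi_2x_e=a$ is equivalent to $\|\Pi_2x(t)-a\|\le L_0(1-t)$ for all $t$. Add $1-t$ as a state, driven by a constant control. After renaming, we obtain rational data with $A^2=0$ such that

$$a\in C\iff\text{some trajectory from }x_b\text{ satisfies }Dx(t)\le d+Za\ \text{ on }[0,1].\tag{14}$$

Let $u^i$ denote the vertices of its control set. The *dual leader* has the state $X=(\pi,m,\lambda,\iota,\rho)$, with $X(0)=0$. Its controls are $(\nu,u^+,u^-)\ge0$ with $\langle\mathbf 1,\nu\rangle+u^++u^-\le1$. Its dynamics and state constraints are

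$$
\begin{gathered}
\dot\pi=A^\top\pi-D^\top\nu,\quad\dot m=\nu,\quad\dot\lambda=L(u^+-u^-),\quad\dot\iota=\lambda,\quad\dot\rho=\langle\mathbf 1,\nu\rangle+u^++u^-,\\
\langle\pi,Bu^i\rangle-\lambda\le0\quad\text{for all }i.
\end{gathered}\tag{15}
$$

Denote its matrices by $A_*,B_*,D_*$, and note that $A_*^2=0$. Since $\pi$ is bounded independently of $L$, we can compute a positive integer $L$ for which $(\mathcal H_1)$ holds with $u^+=1$. Define the linear forms

$$J_a(X)=\langle x_b,\pi\rangle+\langle d+Za,m\rangle+\iota.$$

**Lemma 5.3.** *If $a\in C$, then $J_a(X_e)\ge0$ for every feasible process of (15). If $a\notin C$, then for every $\theta\in\,]0,1]$ there is a feasible process with $\dot\rho\equiv\theta$ and $J_a(X_e)<0$.*

*Proof.* Let $(x,u)$ be any process of the system in (14), with its state constraints ignored. Put $\tilde x(t)=x(1-t)$ and $\tilde u(t)=u(1-t)$. Along the dynamics in (15),

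$$\tfrac{d}{dt}\langle\pi,\tilde x\rangle=-\langle\nu,D\tilde x\rangle-\langle\pi,B\tilde u\rangle.$$

Since $\pi(0)=0$ and $\tilde x(1)=x_b$, integration gives

$$J_a(X_e)=\int_0^1\big(\lambda-\langle\pi,B\tilde u\rangle\big)\,dt+\int_0^1\langle\nu,\ d+Za-D\tilde x\rangle\,dt.\tag{16}$$

If $a\in C$, choose $(x,u)$ as in (14). Both integrands are then nonnegative.

Suppose that $a\notin C$. The functions $d+Za-D\tilde x$ form a compact convex subset of $L^1$ that misses the closed cone of nonnegative functions. Strict separation gives $\nu\ge0$ in $L^\infty$ for which the second integral in (16) is negative for every $(x,u)$.

Let $\pi$ be the corresponding solution in (15). Put $\lambda=\max_i\langle\pi,Bu^i\rangle$, which is Lipschitz and vanishes at $0$, and set $u^\pm=(\pm\dot\lambda)_+/L$. Take for $\tilde u(t)$ the first maximizing vertex. The first integral in (16) then vanishes, so $J_a(X_e)<0$.

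Multiply this process by a small positive constant, so that the sum of its controls is at most $\theta$. Then add the same nonnegative function to $u^+$ and $u^-$ to make the sum equal to $\theta$. This last step changes no state other than $\rho$. □

**Theorem 5.4.** *From an index of an effectively closed set $E\subset[0,1]$, one can compute a regular problem (GBOCP) with rational data and $A^2=0$ in which the zero process is feasible and:*

(i) *it is an extremal if and only if $0\in E$;*

(ii) *it is a $\mathcal W$-local optimal solution if and only if $[0,\delta]\subset E$ for some $\delta>0$;*

(iii) *it is a global optimal solution if and only if $E=[0,1]$.*

*Proof.* Put $a(\theta)=(\theta,\theta^2)$ and $C=\operatorname{conv}a(E)$. Lemma 2.1 provides an index of $C$. By strict convexity, $a(\theta)\in C$ if and only if $\theta\in E$.

Take the dual leader (15) and the follower (5), with

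$$\Delta(X)=\langle Za(\rho),m\rangle,\qquad f(X_e,y)=J_0(X_e)+y.$$

This problem is regular. The cost of a feasible process is $J_{a(\rho(1))}(X_e)$, where $\rho(1)\in[0,1]$. The zero process is feasible and has cost zero.

**Step 1: Optimality.** By Lemma 5.3, every feasible process with $\rho(1)\in E$ has nonnegative cost. For each $\theta\in\,]0,1]\setminus E$, the same lemma gives a feasible process with negative cost whose controls are bounded by $\theta$. For this process, $\|X\|_{W^{1,1}}+|y|\le L_1\theta$, with $L_1$ independent of $\theta$. Since $E$ is closed and $\rho(1)$ depends continuously on $X\in W^{1,1}$, assertions (ii) and (iii) follow.

**Step 2: Construction of multipliers.** We have $\nabla\Delta(0)=0$. By Lemma 2.3, the zero process is an extremal exactly when (1) and (2) can be satisfied for the dual leader together with $-R(1)=\tau\nabla J_0$.

Suppose that $0\in E$, so that $0\in C$. Take $(x,u)$ from (14) with $a=0$. Write $\tilde u=\sum_i\chi_iu^i$ with measurable convex weights $\chi_i$. Set

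$$\tau=1,\qquad d\mu_i=\chi_i\,dt,\qquad R=(-\tilde x,\,-d,\,0,\,-1,\,0).$$

The adjoint equation amounts to $\dot R=-A_*^\top R+D_*^\top\chi$. Its $\pi$-component is $-\dot{\tilde x}=A\tilde x+B\tilde u$, its $\lambda$-component is $0=1-\sum_i\chi_i$, and the other components are trivial. So it holds.

The function to be maximized in (2) is $\langle D\tilde x-d,\nu\rangle\le0$, and the zero control attains its maximum. All state constraints are active at all times, so the support condition holds. Finally, $-R(1)=(x_b,d,0,1,0)=\nabla J_0$. Thus the zero process is an extremal.

**Step 3: The converse.** Suppose that multipliers exist. For any feasible process $(X,u_*)$ of (15), integration by parts gives

$$\tau J_0(X_e)=-\int_0^1\langle R,B_*u_*\rangle\,dt-\int_{[0,1]}\langle D_*X,d\mu\rangle.\tag{17}$$

Both terms on the right are nonnegative, by (2) and feasibility.

Assume that $\tau=0$. Apply (17) to the process with $u^+\equiv1$, for which $D_*X(t)=-Lt\mathbf 1$. We obtain $\mu(]0,1])=0$. Then $R$ solves a homogeneous linear equation on $]0,1]$ with $R(1)=0$, so it vanishes there. This contradicts (1).

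Hence $\tau>0$, and (17) shows that $J_0(X_e)\ge0$ for all feasible processes. Lemma 5.3 gives $0\in C$, that is, $0\in E$. □

**Corollary 5.5.** *Consider regular problems (GBOCP) with rational data in which the zero process is feasible.*

(i) *It is undecidable whether the zero process is an extremal. The same holds for its local and its global optimality.*

(ii) *Even among the problems in which it is an extremal, its $\mathcal W$-local optimality is $\Sigma^0_2$-hard. In particular, neither local optimality nor its negation is semi-decidable.*

*Proof.* For (i), take $E=\emptyset$ if a given machine halts and $E=[0,1]$ otherwise. For (ii), let $H$ be a recursively enumerable set of positive integers, and take

$$E=[0,1]\setminus\bigcup_{j\in H}\Big]\frac1{j+1},\frac1j\Big[.$$

This set contains $0$. It contains an interval $[0,\delta]$ with $\delta>0$ if and only if $H$ is finite. Apply Theorem 5.4. □

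Thus no effectively listed family of necessary conditions, whose violations can be confirmed by finite computations, excludes all processes that fail to be locally optimal. Likewise, no effectively listed family of verifiable sufficient conditions covers all local solutions.

The two levels play different roles. The undecidability in (i) already holds for minimizing $J_0$ without a follower. Theorem 5.1 and part (ii) need a nonlinear terminal cost, which the follower supplies. Without it, optimal sets are convex, local solutions are global, and non-optimality of the zero process is semi-decidable by (13). Only the response $S=\{\Delta\}$ matters for this purpose, and not the non-convexity of $K$.

**Example 5.6.** Let $H_0,H_1$ be disjoint recursively enumerable sets of positive integers that no decidable set separates; such pairs exist [18]. Put

$$E=\Big\{\sum_{j\ge1}2\epsilon_j3^{-j}:\ \epsilon_j\in\{0,1\},\ \ \epsilon_j=0\text{ for }j\in H_0,\ \ \epsilon_j=1\text{ for }j\in H_1\Big\}.$$

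This subset of the Cantor set is non-empty, compact and effectively closed. It contains no computable number, because the digits of such a number would separate $H_0$ from $H_1$.

By Theorem 5.1, $E$ is the optimal set of a regular problem with rational data. The optimal value of that problem is zero and is attained, yet no optimal process has a computable final state. By Remark 5.2, the same happens with one convex quadratic state constraint.

## 6. CONCLUSION

We have characterized the projected reachable sets of linear systems with polytopic controls and affine state constraints, and the optimal sets of the associated regular bilevel problems. Apart from compactness, convexity in the first case and non-emptiness in the second, the only restriction is effective closedness when the data are rational. As a consequence, continuous linear programming with constant rational coefficients is undecidable. For regular bilevel problems, no algorithm tests the non-degenerate maximum principle in all instances, and no effective strengthening of it characterizes local optimality.

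These are worst-case statements, and we have not tried to minimize the dimensions. Theorem 5.4 uses several affine state constraints. Whether it holds with a single one remains open.

## REFERENCES

[1] E.J. Anderson and P. Nash, Linear Programming in Infinite-Dimensional Spaces. Wiley, Chichester (1987).

[2] E. Asarin and O. Maler, Achilles and the Tortoise climbing up the arithmetical hierarchy. *J. Comput. Syst. Sci.* **57** (1998) 389–398.

[3] R. Bellman, Bottleneck problems and dynamic programming. *Proc. Natl. Acad. Sci. USA* **39** (1953) 947–951.

[4] A.M. Ben-Amram, S. Genaim and A.N. Masud, On the termination of integer loops. *ACM Trans. Program. Lang. Syst.* **34** (2012) Article 16.

[5] F. Benita, S. Dempe and P. Mehlitz, Bilevel optimal control problems with pure state constraints and finite-dimensional lower level. *SIAM J. Optim.* **26** (2016) 564–588.

[6] M. Boldrin and L. Montrucchio, On the indeterminacy of capital accumulation paths. *J. Econ. Theory* **40** (1986) 26–39.

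[7] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, Geometric and computational hardness of bilevel programming. Preprint: arXiv:2407.12372 (2024).

[8] M. Dantam and A. Pouly, On the decidability of reachability in continuous time linear time-invariant systems. In: *Hybrid Systems: Computation and Control*. ACM (2021).

[9] R. El Idrissi, L. Lafhim, E.M. Kalmoun and Y. Ouakrim, Optimality conditions for bilevel optimal control problems with non-convex quasi-variational inequalities. *RAIRO Oper. Res.* **58** (2024).

[10] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, On the decidability of reachability in linear time-invariant systems. In: *Hybrid Systems: Computation and Control*. ACM (2019).

[11] R. Hildebrand, L. Lokutsievskiy and M. Zelikin, Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side. Preprint: arXiv:1506.02320 (2015).

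[12] S.O. Lopes, F.A.C.C. Fontes and M.R. de Pinho, An integral-type constraint qualification to guarantee nondegeneracy of the maximum principle for optimal control problems with state constraints. *Syst. Control Lett.* **62** (2013) 686–692.

[13] M.L. Minsky, Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967).

[14] K. Nishimura and M. Yano, Chaotic solutions in dynamic linear programming. *Chaos Solitons Fractals* **7** (1996) 1941–1953.

[15] M.C. Pullan, Forms of optimal solutions for separated continuous linear programs. *SIAM J. Control Optim.* **33** (1995) 1952–1977.

[16] H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.* **31** (1980) 85–99.

[17] H.T. Siegelmann and E.D. Sontag, On the computational power of neural nets. *J. Comput. Syst. Sci.* **50** (1995) 132–150.

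[18] R.I. Soare, Recursively Enumerable Sets and Degrees. Springer, Berlin (1987).

[19] A. Tarski, A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley (1951).

[20] G. Weiss, A simplex based algorithm to solve separated continuous linear programs. *Math. Program.* **115** (2008) 151–198.
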